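# Coresets for Diverse Search in Hamming Space

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The diverse near neighbor data structures of Abbar et al. replace each hash bucket, a subset of the Hamming cube, by a greedily chosen coreset. Greedy coresets lose a factor of 3, both in diversity and in covering radius. We ask how much of this loss is necessary in the cube, when the coreset size may depend on the diversity parameter $k$ but not on the number of points or the dimension.

For diversity, composable coresets with factor $\alpha$ exist if and only if $\alpha>16/7$. Their size is then polynomial in $k$, with degree independent of $\alpha$. For the covering radius, coresets that preserve a fraction $\beta$ exist if and only if $\beta<1/2$, and we determine their optimal size for every fixed $\beta$. Up to a constant it is an integer power of $k$, whose exponent increases by one at each of the values $1/3, 3/7, 7/15, 15/31,\dots$

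**Keywords:** Diversity, Coreset, Hamming space, $k$-center, Lower bound

## 1. INTRODUCTION

In the $k$-diverse near neighbor problem, a query asks for $k$ data points that are close to the query point and far from each other. Abbar, Amer-Yahia, Indyk, Mahabadi and Varadarajan [1] solved it approximately in Hamming space by hashing the points into buckets and keeping a small subset of each bucket. A query sees only the union of the subsets kept in its buckets.

Two properties of such a subset are relevant. It is a *$\beta$-coreset* if, for any $k-1$ centers, the radius needed to cover the subset is at least $\beta$ times the radius needed to cover the bucket. A rule for choosing the subsets is *$\alpha$-composable* if any union of chosen subsets contains $k$ points whose minimum pairwise distance is within a factor $\alpha$ of the best possible in the union of the buckets. The greedy algorithm keeps $k$ points and achieves $\beta=1/3$ [1] and $\alpha=3$ [14].

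These proofs use only the triangle inequality, and in general metrics $\alpha=3$ is optimal [5]. The buckets of [1], however, lie in the cube. Does the cube allow better coresets, and how many points do they need? Since the dimension $d$ is high, we want *dimension-free* bounds, which depend neither on $d$ nor on the number of points $n$.

**Our results.** We determine the attainable values of both parameters, with the sizes shown in Table 1.

| Guarantee | Range | Size |
|---|---|---|
| $\alpha$-composable (Algorithm A) | $\alpha\ge 3$ | $k$ [14] |
| | $16/7<\alpha<3$ | $\Omega(k^2)$ and $O(k^{C_0})$ |
| | $\alpha\le 16/7$ | unbounded |
| $\beta$-coreset (Algorithm B) | $\beta\le 1/3$ | $k$ [1] |
| | $1/3<\beta<3/7$ | $\Theta(k^2)$ |
| | $3/7\le\beta<7/15$ | $\Theta(k^3)$ |
| | any $1/3<\beta<1/2$ | $\Theta(k^h)$, $h=1+\lfloor\log_2\frac{1-\beta}{1-2\beta}\rfloor$ |
| | $\beta\ge 1/2$ | unbounded |

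*Table 1: Dimension-free coresets in Hamming space. Hidden constants depend on $\alpha$ or $\beta$; the constant $C_0$ is absolute.*

Both algorithms are deterministic. For fixed $\alpha$, Algorithm A takes $O(ndk)$ arithmetic operations, like the greedy algorithm. For fixed $\beta$, Algorithm B takes time $ndk^{O(1)}$. We also show that $\beta$-coresets tolerating $\ell$ outliers have optimal size $\Theta((\ell+1)k^h)$. To our knowledge, no dimension-free improvement on $\alpha=3$ or $\beta=1/3$ was known in Hamming space for general $k$.

The diversity result has two limitations. Our value of $C_0$ is very large, and we do not determine the best one. Also, as usual for composable coresets, the guarantee concerns the best $k$ points in the union. Finding those points is a separate NP-hard problem, so we do not claim a better query algorithm.

### 1.1 Past work

**Diversity.** Indyk et al. [14] introduced composable coresets, building on [1]. The factor can be reduced to $1+\varepsilon$ with size exponential in the doubling dimension [10]. Later work on diverse near neighbors gives graph-based data structures for low doubling dimension [6] and reduces the dependence of the query time on $k$ [11].

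**Covering.** Euclidean point sets have $(1-\varepsilon)$-coresets of size $k\cdot O(1/\varepsilon)^d$ [3]. For a single center they have dimension-free coresets for every $\beta<1/\sqrt2$ [4, 13]. Hamming distance is squared Euclidean distance, so this already gives every $\beta<1/2$ in the cube when there is one center. Carmel et al. [9] prove exponential lower bounds for near-exact 1-center coresets in $\ell_1$.

Kluk et al. [15] study $k$-center coresets in planar metrics. Their lower bounds use *comatchings*: sets in which each point can be left far from the centers while all other points are covered. Our covering lower bound is also a comatching.

### 1.2 Our techniques

Algorithm A covers the input by Euclidean balls and refines each ball until it is tiny or contains many nearly orthogonal points. This dichotomy is borrowed from data-dependent hashing [7]. A discarded point is later replaced by one of the nearly orthogonal points of its ball. In the cube, the mean of a point set determines its variance, and this yields the constant $7/16$.

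A second inequality shows that, in an optimal solution, the pairs for which $7/16$ is nearly tight form a matching. Each replacement therefore needs high accuracy against only one other point, which keeps the degree in $k$ bounded. The matching lower bound uses a distribution that Arieli et al. [8] found in a different problem, that of minimizing the covariance of two posterior beliefs.

Algorithm B discards a point when it is sufficiently close to a group of stored points. It uses groups of about $1,k,k^2,\dots$ points, with a different threshold for each size. Any $k-1$ balls covering a group leave a group of the next smaller size inside one ball. That smaller group lies near a subcube, and Plotkin's counting argument [16] bounds how concentrated it can be. The resulting recurrence for the thresholds is linear, and a tree of codes attains it.

## 2. PROBLEM DEFINITION

Points lie in $\{0,1\}^d$, $dist$ is the Hamming distance, and $\|\cdot\|$ is the Euclidean norm. Thus $dist(x,y)=\|x-y\|^2$. Throughout, $k\ge2$.

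**Definition 1.** The *diversity* $div(S)$ is the minimum distance between distinct points of $S$. The *$k$-diversity* $div_k(S)$ is the largest diversity of a $k$-point subset, or 0 if $|S|<k$.

**Definition 2.** A rule assigning a subset $T(S)\subseteq S$ to every set $S$ is an *$\alpha$-composable coreset* if, for all $S_1,\dots,S_m$,
$$div_k\Big(\bigcup_i T(S_i)\Big)\ge \frac1\alpha\, div_k\Big(\bigcup_i S_i\Big).$$

**Definition 3.** Let $KC(S,F)=\max_{x\in S}\min_{f\in F}dist(x,f)$, with $KC(\emptyset,F)=0$. For $\beta>0$, a set $T\subseteq S$ is a *$\beta$-coreset* of $S$ if $KC(T,F)\ge\beta\, KC(S,F)$ for every nonempty $F\subseteq\{0,1\}^d$ with $|F|<k$. It is *$\ell$-robust* if $T\setminus O$ is a $\beta$-coreset of $S\setminus O$ whenever $|O|\le\ell$.

## 3. PRELIMINARIES

### 3.1 GMM Algorithm

The greedy algorithm GMM [12, 17] starts with any point of $S$ and repeatedly adds the point farthest from those already chosen, until it has $k$ points.

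**Lemma 1.** *Let $|S|\ge k$, $Y=GMM(S,k)$ and $\delta=div(Y)$. Then $KC(S,Y)\le\delta$, and $KC(Y,F)\ge\delta/2$ whenever $|F|<k$.*

*Proof.* The distances at which points are added do not increase. The last one equals $\delta$ and bounds the distance from every remaining point to $Y$. For the second claim, two points of $Y$ share a nearest center. □

Hence $KC(S,F)\le KC(Y,F)+\delta\le3KC(Y,F)$, which is the bound of [1]. Both of our algorithms return $S$ itself if $|S|<k$.

### 3.2 Clouds

**Definition 4.** A *cloud* for $x\in\{0,1\}^d$ is a pair $(\mu,w)$ with $\mu\in[0,1]^d$ and
$$w\ge\|x-\mu\|^2,\qquad w\ge\sum_i\mu_i(1-\mu_i).$$
Given clouds $(\mu,w)$ for $x$ and $(\mu',w')$ for $x'$, let $P(x,x')=w+w'+\|\mu-\mu'\|^2$.

The expression for $P$ is that of the expected distance between independent random points with means $\mu,\mu'$ and total variances $w,w'$.

**Lemma 2.** *For any points $x,x',x''$ and any clouds for them:*

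*(a) $P(x,x')\ge\frac7{16}dist(x,x')$.*

*(b) $P(x,x')+P(x,x'')\ge\frac{39}{96}\big(dist(x,x')+dist(x,x'')\big)+\frac8{96}dist(x',x'')$.*

*(c) If the cloud for $x$ is $(x,0)$, then $P(x,x')\ge\frac12dist(x,x')$.*

*Proof.* Let $u_i=|x_i-\mu_i|$ and $u'_i=|x'_i-\mu'_i|$. Definition 4 says that $w\ge\sum u_i^2$ and $w\ge\sum u_i(1-u_i)$. Convex combinations of these give
$$w\ge\sum_i \frac{u_i}2\qquad\text{and}\qquad w\ge\sum_i\Big(\frac{u_i}4+\frac{u_i^2}2\Big).\tag{1}$$
If $x_i\ne x'_i$, then $(\mu_i-\mu'_i)^2=(1-u_i-u'_i)^2$. We bound $P$ coordinate by coordinate and drop the index $i$.

For (a), use the first bound of (1) for both clouds. All contributions are nonnegative, and a coordinate where $x$ and $x'$ differ contributes
$$\tfrac12(u+u')+(1-u-u')^2=\tfrac7{16}+\big(\tfrac34-u-u'\big)^2.$$

For (b), use the first bound for $x$ and the second for $x'$ and $x''$. A coordinate where $x$ and $x'$ agree contributes at least $u/2$ to $P(x,x')$. A coordinate where they differ contributes
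$$\frac u2+\frac{u'}4+\frac{u'^2}2+(1-u-u')^2\ \ge\ \frac{47}{96}-\frac{u(1-u)}3\ \ge\ \frac{39}{96},$$
by minimizing over real $u'$. The same bounds hold for $x''$. So a coordinate where both $x'$ and $x''$ differ from $x$ contributes at least $78/96$ to the sum. A coordinate where exactly one of them differs from $x$ contributes at least $\frac{47}{96}-\frac u3+\frac u2\ge\frac{39+8}{96}$. This proves (b).

For (c), $P(x,x')\ge\|x'-\mu'\|^2+\|\mu'-x\|^2\ge\frac12\|x-x'\|^2$. □

### 3.3 Rounding from a Sample

Let $j\ge1$, let $x$ be a point, and let $Y$ be a tuple of points. We obtain $z_j(x,Y)$ from $x$ by flipping each coordinate on which more than a $\frac{j+1}{2j}$ fraction of $Y$ disagrees with $x$. Write $avg(z,H)$ for the average distance from $z$ to the points of $H$.

**Lemma 3.** *Let $0<\eta\le1$ and $t\ge(4j/\eta)^2$. For every $x$ and every nonempty $H$, there is $Y\in H^t$ such that $z=z_j(x,Y)$ minimizes $dist(x,z)+j\cdot avg(z,H)$ over the cube to within a factor $1+\eta$.*

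The proof is a standard sampling argument, given in Appendix A.

## 4. ALGORITHM A

Fix $\sigma=10^{-3}$ and an accuracy $0<\eta\le\sigma$. Let $N=k/\sigma^2$ and $M=\lceil1/\eta^2\rceil$.

The algorithm computes $Y=GMM(S,k)$ and $\delta=div(Y)$, and assigns every point to a nearest point of $Y$. For each $y\in Y$ it calls SPLIT$(X,y,\delta)$ on the set $X$ assigned to $y$. The coreset $T(S)$ consists of $Y$ and all returned points.

In a call SPLIT$(X,c,v)$, the center $c$ is a real vector, and the invariant is that $\|x-c\|^2\le v$ for all $x\in X$. For $y\in X$ define
$$cap(y,\tau)=\{x\in X:\langle x-c,y-c\rangle>\tau^2v\}.$$

**Algorithm 1** SPLIT$(X,c,v)$

```
1: if v ≤ σδ then return one point of X              // small leaf
2: I ← {x ∈ X : ‖x−c‖² ≤ (1−η⁴)v};  U ← X \ I;  W ← ∅
3: repeat N times
4:    Q ← a maximal subset of U subject to |Q| ≤ M and
          ⟨y−c, y'−c⟩ ≤ η²v for all distinct y, y' ∈ Q
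5:    if |Q| < M then go to line 8
6:    W ← W ∪ Q;  remove cap(y,σ) from U for all y ∈ Q
7: return W                                          // full leaf
8: assign each point of X to one set containing it, among
       I,   cap(y,η) for y ∈ Q,   cap(y,σ) for y ∈ W
9: return the union of the recursive calls on the nonempty parts
```

The call for $I$ uses center $c$ and squared radius $(1-\eta^4)v$. The call for $cap(y,\tau)$ uses center $c+\tau^2(y-c)$ and squared radius $(1-\tau^4)v$. Line 8 is possible because $Q$ is maximal. We call the $N$ sets $Q$ of a full leaf its *packets*. They are disjoint, since every $y\in X\setminus I$ belongs to $cap(y,\sigma)$.

### 4.1 Analysis

**Lemma 4.** *The invariant holds in every call. The algorithm takes $O(ndk/\eta^6)$ operations and keeps at most $2^{O(\eta^{-4}\log(1/\eta))}k^{C_0}$ points, where $C_0=7\sigma^{-4}+2$.*

*Proof.* For $x\in cap(y,\tau)$,
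$$\|x-c-\tau^2(y-c)\|^2\le v-2\tau^4v+\tau^4v,$$
which proves the invariant.

Call a child *coarse* if it comes from a point of $W$, and *fine* otherwise. A node has at most $NM$ coarse children and at most $M$ fine children. Since $e^{-7}<\sigma$, a path has at most $H=\lceil7/\eta^4\rceil$ edges, of which at most $H_0=7/\sigma^4$ are coarse.

Give fine edges weight $1/(2M)$ and coarse edges weight $1/(2NM)$. The products of the weights along root-to-leaf paths sum to at most 1. So each of the $k$ trees has at most $(2M)^HN^{H_0}$ leaves, and each leaf keeps at most $NM$ points.

With $Q$ chosen greedily, a call takes $O(|X|NMd)$ operations apart from its recursive calls. The sets $X$ at one depth are disjoint, which gives the running time. □

For a full leaf with parameters $c,v$, say that $y\in W$ is *$\tau$-good for* $p\in\mathbb R^d$ if
$$\|y-p\|^2\ge(1-2\tau)\big(v+\|c-p\|^2\big).$$

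**Lemma 5.** *For every $p$, fewer than $1/\sigma^2$ points of $W$ fail to be $\sigma$-good for $p$. In each packet, fewer than $1/\eta^2$ points fail to be $\eta$-good for $p$.*

*Proof.* Take $\tau=\sigma$ for $W$ and $\tau=\eta$ for a packet. In both cases the vectors $y-c$ have pairwise inner products at most $\tau^2v$. Suppose that $t\ge1$ of them satisfy
$$\langle y-c,p-c\rangle>\tau\sqrt{2v}\,\|p-c\|.$$
Their sum has squared norm greater than $2t^2\tau^2v$ and at most $tv+t^2\tau^2v$. Hence $t<1/\tau^2$. Every other point satisfies
$$\|y-p\|^2\ge(1-\eta^4)v+\|p-c\|^2-2\tau\sqrt{2v}\,\|p-c\|\ge(1-\eta^4-\sqrt2\tau)\big(v+\|p-c\|^2\big),$$
and so is $\tau$-good. □

**Theorem 1.** *Algorithm A is a composable coreset with factor $\frac{16}{7(1-10\eta)}$. Thus every fixed $\alpha>16/7$ is attainable with $O(k^{C_0})$ points.*

*Proof.* Let $x_1,\dots,x_k$ be an optimal $k$-subset of the union of the input sets, with diversity $D>0$. If some input set has $\delta\ge D/2$, its GMM points prove the claim. We may therefore assume that $\delta<D/2$ for every set on which GMM was run.

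*Assigning clouds.* For each $x_i$, choose an input set containing it and follow $x_i$ to its leaf. We define a point $\hat x_i$, parameters $c_i,v_i$, and a cloud $(\mu_i,w_i)$ for $\hat x_i$.

- If the leaf is small, let $\hat x_i$ be the point it keeps. Then $dist(x_i,\hat x_i)\le4\sigma\delta\le2\sigma D$. Set $c_i=\mu_i=\hat x_i$ and $v_i=w_i=0$. If the input set has fewer than $k$ points, do the same with $\hat x_i=x_i$. In both cases call the index $i$ *small*.
- If the leaf is full, let $\hat x_i=x_i$ and let $c_i,v_i$ be the parameters of the leaf. Let $\mu_i$ be the mean of one packet, and set $w_i=(1+\sqrt2\eta)^2v_i$.

In the second case,
$$\|\mu_i-c_i\|^2\le v_i/M+\eta^2v_i\le2\eta^2v_i,$$
so $\|\hat x_i-\mu_i\|^2\le w_i$. Since the packet consists of binary vectors, the sum in Definition 4 equals its mean squared distance to $\mu_i$. This is at most its mean squared distance to $c_i$, hence at most $v_i$. So $(\mu_i,w_i)$ is a cloud.

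Let $P_{ij}=P(\hat x_i,\hat x_j)$ and $E_{ij}=v_i+v_j+\|c_i-c_j\|^2$. Coordinatewise,
$$\big(\sqrt{w_i},\sqrt{w_j},\|\mu_i-\mu_j\|\big)\le\big(\sqrt{v_i},\sqrt{v_j},\|c_i-c_j\|\big)+\sqrt2\eta\big(\sqrt{v_i},\sqrt{v_j},\sqrt{v_i}+\sqrt{v_j}\big).$$
The last term has norm at most $\eta\sqrt{6E_{ij}}$. Taking norms gives
$$P_{ij}\le(1+3\eta)^2E_{ij}.\tag2$$

*Critical pairs.* The points $\hat x_i$ have pairwise distances at least $D'=(1-4\sigma)D$. Call $\{i,j\}$ *critical* if $P_{ij}<\frac{43}{96}D'$. By Lemma 2(b), any two pairs with a common index have values of $P$ summing to at least $\frac{86}{96}D'$. So the critical pairs form a matching. By Lemma 2(c), a critical pair contains no small index. Lemma 2(a) then gives $P_{ij}\ge\frac7{16}D$ for every critical pair.

*Choosing representatives.* We choose coreset points $y_1,\dots,y_k$ in order. At step $i$, let $p_j=y_j$ for $j<i$ and $p_j=c_j$ for $j>i$. We require $y_i$ to be $\sigma$-good for every $p_j$, and $\eta$-good for $p_j$ if $\{i,j\}$ is critical.

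If $i$ is small, $y_i=\hat x_i$ satisfies these inequalities because $c_i=y_i$ and $v_i=0$. Otherwise, by Lemma 5, fewer than $N$ points of the leaf violate the first requirement. Some packet therefore has no such point. There is at most one critical partner, so by Lemma 5 this packet contains a point that also meets the second requirement.

Now let $i<j$. Put $\tau=\eta$ if the pair is critical and $\tau=\sigma$ otherwise. The choices of $y_j$ and $y_i$, together with (2), give
$$dist(y_i,y_j)\ge(1-2\tau)\big(v_j+\|y_i-c_j\|^2\big)\ge(1-2\tau)^2E_{ij}\ge(1-10\tau)P_{ij}.$$
For a critical pair this is at least $(1-10\eta)\frac7{16}D$. For any other pair it is at least $(1-14\sigma)\frac{43}{96}D>\frac7{16}D$. □

### 4.2 Lower bounds

**Theorem 2.** *Let $k\ge2$.*

*(a) For $\alpha\le16/7$, no $\alpha$-composable coreset has dimension-free size. For fixed $\alpha<16/7$, size $\Omega(n)$ is needed already in dimension $O(\log(nk))$.*

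*(b) For $\alpha<3$, every $\alpha$-composable coreset has size $\Omega(k^2)$.*

*Proof.* (a) Let $n\ge8$ be divisible by 4. We generate points $a_1,\dots,a_n$ and $b_1,\dots,b_n$ with $d$ independent coordinates. For each coordinate, first draw a row of the following table. Up to complementing the second belief, this is the distribution from [8].

| Probability | $p$ | bit of $a_1$ | $p'$ | bit of $b_1$ |
|---|---|---|---|---|
| 1/8 | 3/4 | 0 | 1 | 1 |
| 3/8 | 3/4 | 1 | 1/2 | 0 |
| 1/8 | 1/4 | 1 | 0 | 0 |
| 3/8 | 1/4 | 0 | 1/2 | 1 |

Then choose the bits of $a_2,\dots,a_n$ uniformly, subject to there being exactly $pn$ ones among all $n$ bits. Independently do the same for $b_2,\dots,b_n$ with $p'$.

Conditioned on $p$, the bit of $a_1$ is 1 with probability $p$. Hence $a_1,\dots,a_n$ are exchangeable. The same holds for $b_1,\dots,b_n$. Moreover, $dist(a_1,b_1)=d$.

Put $\nu=n/(n-1)$. Two of the $a_i$, or two of the $b_i$, differ in a coordinate with probability $3\nu/8<7/16$. For $i,j\ge2$, the points $a_i$ and $b_j$ differ with probability $1-3\nu/4<1/4$ in rows 1 and 3. In rows 2 and 4 they differ with probability
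$$\tfrac12+2\big(\tfrac12-\tfrac\nu4\big)\big(\tfrac12-\tfrac\nu2\big)<\tfrac12.$$
Overall they differ with probability less than $\frac14\cdot\frac14+\frac34\cdot\frac12=\frac7{16}$.

By Hoeffding's inequality, for large $d$, all distances considered in the previous paragraph lie in $(0,d/\alpha)$ with probability at least $3/4$. If $\alpha<16/7$, then $d=O(\log n)$ suffices.

Let $A=\{a_i\}$ and $B=\{b_i\}$. Add a third set of $k-2$ points, at distance at least $d$ from each other and from $A\cup B$. A code on $O(d+\log k)$ new coordinates provides them.

Suppose the rule keeps fewer than $n/4$ points of every $n$-point set. By exchangeability, the probability that the $a_i$ are distinct and $a_1\in T(A)$ is less than $1/4$. The same holds for $b_1$. So in some outcome the distance bounds hold and both points are discarded. The input has $k$-diversity at least $d$. But any $k$ kept points include two from $T(A)\cup T(B)$, and these are at distance less than $d/\alpha$.

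(b) Let $m$ be the largest power of two with $2m-1\le k$, and let $U=m^3$. Let $\mathcal H\subset\{0,1\}^{2U}$ be the Hadamard code, a linear code with $2U$ words at pairwise distance $U$. Let $\mathcal H_0$ be a subspace of it with $m$ words.

We use four blocks of $2U$ coordinates, and one further block for each nonzero $b\in\mathcal H_0$. Define
$$S_0=\{(a,a,a,b,0,\dots,0):a,b\in\mathcal H_0\}.$$
For $b\ne0$, the points of $S_b$ begin with $(0,0,0,b)$, contain a word of $\mathbf 1+\mathcal H$ in the block of $b$, and are zero elsewhere. Let $x_0=0$, and let $x_b\in S_b$ be the point containing the word $\mathbf 1$.

The $m$ points $x_b$ ($b\in\mathcal H_0$) and the $m-1$ points $(a,a,a,0,\dots,0)$ with $a\ne0$ have pairwise distances at least $3U$. If all the $x_b$ are removed, the remaining points form $2m-2$ groups of diameter $U$:

- for each $a\ne0$, the points of $S_0$ beginning with $a$;
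- for each $b\neq0$, the set $S_b\setminus\{x_b\}$ together with $(0,0,0,b,0,\dots,0)$.

Add $k-2m+1$ mutually distant points, far from the others, as one more input set. Discarding all the $x_b$ now loses a factor of 3.

Translate the whole instance by a uniformly random vector. Each $S_b$, including $S_0$, is an affine subspace. So given the translate of $S_b$, the translate of $x_b$ is uniform in it. If the rule keeps at most $m^2/2$ points per set, it keeps some $x_b$ with probability at most $\frac12+m\cdot\frac{m^2}{4U}<1$. It therefore fails on some translate. □

## 5. ALGORITHM B

We now turn to $\beta$-coresets. For $h\ge1$ let
$$\gamma_h=2+\frac1{2^h-1},\qquad\beta_h=\frac1{\gamma_h}=\frac{2^h-1}{2^{h+1}-1}.$$
Fix $h$ and $0<\eta\le1$. For $0\le j\le h$, define the thresholds $\theta_j=j+\frac{2^j-1}{2^h-1}$. They satisfy
$$\theta_0=0,\qquad\theta_h=h+1,\qquad\theta_j+j-2\theta_{j-1}=\gamma_h\quad(1\le j\le h).\tag3$$
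Set $\lambda=(1+\eta)^3$, $C=\lceil16/\eta^2\rceil$, $t=\lceil(4h/\eta)^2\rceil$ and $M_j=(Ck)^{j-1}$.

The following procedure handles one radius $R$. In it, $\rho_j(z)$ is the distance from $z$ to its $M_j$-th nearest point in the current set $T$, or $\infty$ if $|T|<M_j$.

**Algorithm 2** FILTER$(S,R)$

```
1: T ← ∅
2: for each x ∈ S do
3:    if |T| = M_{h+1} then return T
4:    if there are j ∈ {1,…,h} and Y ∈ T^t such that z = z_j(x,Y)
         satisfies dist(x,z) + j·ρ_j(z) ≤ λ·θ_j·R
5:    then discard x
6:    else add x to T
7: return T
```

Algorithm B computes $GMM(S,k)$ and its diversity $\delta$. It returns these $k$ points together with the outputs of FILTER$(S,R)$ for
$$R=(1+\eta)^i\delta/2,\qquad 0\le i\le\lceil\log_{1+\eta}2\rceil.$$

### 5.1 Analysis

A *subcube* of dimension $L$ is obtained by fixing all but $L$ coordinates. We first show that a large set of stored points cannot lie close to a small subcube.

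**Lemma 6.** *Let $T$ be the output of FILTER$(S,R)$, and let $1\le j\le h$. Suppose that $G\subseteq T$ has at least $CM_j$ points, all within distance $s$ of a subcube of dimension $L$. Then*
$$jL/2+(j+1)s>\theta_jR.$$

*Proof.* Let $m=|G|$, and let $\pi$ be the projection onto the subcube. Each free coordinate separates at most $m^2/4$ pairs, so the projected distances sum to at most $Lm^2/4$ over all pairs. Call a pair *close* if its projected distance is at most $(1+\eta)L/2$. Since $\eta m\ge4$, the number of close pairs is at least
$$\binom m2-\frac{m^2}{2(1+\eta)}\ge\frac{\eta m^2}8.$$
Hence some $x\in G$ is close to every point of a set $H\subseteq G$ stored before $x$, where $|H|\ge\eta m/8\ge2M_j/\eta$.

We have $dist(x,\pi(x))\le s$ and $avg(\pi(x),H)\le(1+\eta)L/2+s$. By Lemma 3, some $Y\in H^t$ gives a point $z=z_j(x,Y)$ with
$$dist(x,z)+j\cdot avg(z,H)\le(1+\eta)^2\big(jL/2+(j+1)s\big).$$
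By Markov's inequality, at least $\eta|H|/2\ge M_j$ points of $H$ lie within $(1+\eta)\,avg(z,H)$ of $z$. So when $x$ was examined,
$$dist(x,z)+j\rho_j(z)\le\lambda\big(jL/2+(j+1)s\big).$$
Since $x$ was stored, the left side exceeds $\lambda\theta_jR$. □

**Lemma 7.** *Let $T$ be the output of FILTER$(S,R)$. If $|F|<k$ and $KC(T,F)\le R$, then $KC(S,F)\le(\gamma_h+7\eta(h+1))R$.*

*Proof.* Suppose first that $|T|=M_{h+1}$. Then some center is within $R$ of at least $CM_h$ stored points. Lemma 6 with $L=0$ and $s=R$ gives $h+1>\theta_h$, contradicting (3). So the procedure examined every point of $S$.

Suppose $x$ was discarded because of $j$ and $z$, and let $\rho=\rho_j(z)$ at that time. There are $M_j$ stored points within $\rho$ of $z$. Some $f\in F$ is within $R$ of a nonempty subset $G$ of them with $|G|\ge M_j/k$. Put $L=dist(z,f)$. We claim that
$$L\le j(\rho+R)-2\theta_{j-1}R.\tag4$$

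For $j=1$ this is the triangle inequality. For $j\ge2$, consider the subcube obtained by fixing the coordinates on which $z$ and $f$ agree to their common values. It has dimension $L$, and the distance to it from any $y\in G$ is
$$\tfrac12\big(dist(y,z)+dist(y,f)-L\big)\le\tfrac12(\rho+R-L).$$
Since $|G|\ge CM_{j-1}$, Lemma 6 gives $(j-1)L+j(\rho+R-L)>2\theta_{j-1}R$, which implies (4).

By (4), the test in line 4, and (3),
$$dist(x,f)\le dist(x,z)+L\le(\lambda\theta_j+j-2\theta_{j-1})R=\big(\gamma_h+(\lambda-1)\theta_j\big)R.$$
Finally, $\lambda-1\le7\eta$ and $\theta_j\le h+1$. □

**Theorem 3.** *For fixed $h$ and $\beta<\beta_h$, Algorithm B computes a $\beta$-coreset of size $O(k^h)$ in time $ndk^{O(1)}$.*

*Proof.* Choose $\eta$ so that $(1+\eta)(\gamma_h+7\eta(h+1))\le1/\beta$. There are $O(1/\eta)$ radii, and each contributes at most $(Ck)^h$ points. Line 4 enumerates at most $h(Ck)^{ht}$ candidates. This gives the size and time bounds.

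Let $r$ be the covering radius of the whole output with respect to $F$. By Lemma 1, $r\ge\delta/2$. If $r\ge\delta$, then $KC(S,F)\le r+\delta\le2r$. Otherwise one of the radii lies in $[r,(1+\eta)r]$, and Lemma 7 gives $KC(S,F)\le r/\beta$. □

### 5.2 Lower bounds

**Theorem 4.** *Fix $g\ge1$. If $\beta>\beta_g$, or if $g\ge2$ and $\beta=\beta_g$, there is a set of $\Omega(k^{g+1})$ points whose only $\beta$-coreset is the set itself. For $\beta\ge1/2$ there are arbitrarily large such sets, for every $k\ge2$.*

*Proof.* We allow rational weights on coordinates. These can be removed by scaling and repeating coordinates.

For an even number $q$ of objects, the *balanced code* has one coordinate for each subset of $q/2$ objects. The coordinates have equal weights summing to 2, and the word of an object indicates the subsets containing it. Every word has weight 1, and distinct words are at distance $1+\kappa$, where $\kappa=1/(q-1)$. The complement of a word is at distance 2 from that word and at distance $1-\kappa$ from all the others. Using it as the only center proves the claim for $\beta\ge1/2$.

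*The points.* Let $m$ be the largest even number with $(g+1)(m-1)<k$. We may assume that $m\ge2$. Take a complete $m$-ary tree of depth $g$, and the balanced code on its $q=m^g$ leaves. Fix rationals $1=s_0>s_1>\dots>s_g=0$.

Each node at depth $i\ge1$ owns a block of coordinates, which is a copy of the code's coordinates scaled by $s_{i-1}-s_i$. A leaf is represented by its code word in the blocks of the nodes on its path from the root, and by zeros elsewhere. Every leaf has weight 1.

*The centers.* Fix a leaf $x$. Let $u$ be a sibling of the node at depth $i$ on the path to $x$. Define $f_u$ to be the complement of $x$ in the blocks of $u$ and its ancestors, and zero in all other blocks. Also give it a 1 in a new coordinate of weight $\kappa(1-s_{i-1})$.

For a leaf $y$ in the subtree of $u$, we sum over the blocks above $u$, the block of $u$, the blocks below $u$, and the new coordinate:
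$$dist(f_u,y)=(1-\kappa)(1-s_{i-1})+(s_{i-1}-s_i)+s_i+\kappa(1-s_{i-1})=1.$$
The complemented blocks have total weight $2(1-s_i)$, and $x$ has weight $s_{i-1}$ outside them. Hence
$$dist(f_u,x)=2-2s_i+s_{i-1}+\kappa(1-s_{i-1}).\tag5$$

Take $s_i=(2^{g-i}-1)/(2^g-1)$. Then (5) equals $\gamma_g$ for $i=1$ and exceeds $\gamma_g$ for $i\ge2$. If $g\ge2$, we decrease $s_1$ slightly, so that (5) exceeds $\gamma_g$ for every $i$.

Let $S$ consist of $m$ copies of this construction, separated by distance at least 4 using further coordinates. Then $|S|=m^{g+1}=\Omega(k^{g+1})$. For $x\in S$, let $F$ contain the $g(m-1)$ points $f_u$ in its copy and the origins of the other $m-1$ copies. Then $|F|<k$ and
$$KC(S\setminus\{x\},F)\le1<\beta\, KC(S,F).$$
So no $\beta$-coreset omits $x$. □

Theorem 3 and Theorem 4 with $g=h-1$ give the bounds for $\beta>1/3$ in Table 1. Appendix B shows that dimension $O(\log k)$ suffices for the lower bound when $\beta>\beta_g$.

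**Corollary 1.** *For fixed $1/3<\beta<1/2$ and $h$ as in Table 1, the optimal dimension-free size of an $\ell$-robust $\beta$-coreset is $\Theta((\ell+1)k^h)$.*

*Proof.* The upper bound uses peeling [1, 2]: compute a $\beta$-coreset, remove it, and continue for $\ell+1$ rounds in total. If $|O|\le\ell$, one of these disjoint layers avoids $O$. That layer is a $\beta$-coreset of a set containing every point that was never selected. So the union of the layers is $\ell$-robust.

For the lower bound, replace each point in Theorem 4 by $\ell+1$ copies that differ on coordinates of sufficiently small weight. If a coreset keeps at most $\ell$ copies of some $x$, let $O$ consist of the kept copies. The centers constructed for $x$ then violate robustness. □

## APPENDIX

## A. PROOF OF LEMMA 3

Draw the $t$ entries of $Y$ independently and uniformly from $H$. Fix a coordinate. Let $p$ and $\hat p$ be the fractions of $H$ and $Y$ that disagree with $x$ there, and let $p_0=\frac{j+1}{2j}>\frac12$.

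Keeping the coordinate costs $jp$, and flipping it costs $1+j(1-p)$. The smaller cost is at least $p$, and the two costs differ by $2j|p-p_0|$. The rule makes the more expensive choice only if $|\hat p-p|\ge|p-p_0|$.

If $p\ge1/4$, Markov's inequality bounds the expected excess cost by
$$2j\,\mathbb E|\hat p-p|\le j/\sqrt t\le4jp/\sqrt t.$$
If $p<1/4$, Chebyshev's inequality bounds it by
$$\frac{2jp}{t|p-p_0|}\le\frac{8jp}t\le\frac{4jp}{\sqrt t}.$$
In both cases it is at most $\eta p$. Summing over the coordinates, the expected cost is at most $1+\eta$ times the optimum, so some $Y$ attains this bound. □

## B. THEOREM 4 IN LOGARITHMIC DIMENSION

Fix $\beta>\beta_g$, and use the tree of Theorem 4 with $s_i=(2^{g-i}-1)/(2^g-1)$. Let $B$ be a large constant and let $t$ be a multiple of $2^g-1$. Replace the blocks at each depth $j$ by $2(s_{j-1}-s_j)t$ independent groups of $B$ unweighted coordinates.

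In a group of depth $j$, each node at that depth picks one coordinate uniformly, and each leaf $y$ picks a uniform bit $b(y)$. The leaf has $b(y)$ in the coordinate picked by its node at depth $j$, and zeros elsewhere.

For a leaf $x$ and a sibling $u$ at depth $i$, define $f_u$ as follows, with zeros in all other positions:

- at depth $j<i$, it has $1-b(x)$ in the coordinate of the ancestor of $u$;
- at depth $i$, it has 1 in the coordinate of $u$.

There are $2t$ groups. Each contributes $1/2$ in expectation to the weight of a leaf, and also to $dist(f_u,y)$ for $y$ in the subtree of $u$. So these quantities have mean $t$. The expected contribution to $dist(f_u,x)$ is $1$ for $j<i$, $\frac32-\frac1B$ for $j=i$, and $\frac12$ for $j>i$. So this distance has mean at least $(\gamma_g-2/B)t$.

Only polynomially many distances are involved, and each group contributes at most 2 to any of them. By Hoeffding's inequality, for some $t=O(\log k)$ there is an outcome in which all of them are within $t/B$ of their means. Choose $B$ so that $\beta(\gamma_g-3/B)>1+1/B$. Separate the $m$ copies by a code of distance $4t$ and length $O(\log k)$. As in Theorem 4, every point is then necessary. □
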